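\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Distributed Constrained Online Learning with\\ Optimal Fit for Every Pair of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents in a network observe private convex costs and constraints that change arbitrarily over time. Each agent must select actions in $\R^n$ that are good for the whole group, and may broadcast $B$ bits per round to its neighbors. The fit of agent $i$ at agent $j$ is the accumulated amount by which the actions of $i$ violate the constraints of $j$. We determine the best possible fit on every connected graph. Up to logarithmic factors it is $\min\{T,\sqrt{\tau_{ij}T},\tau_{ij}\sqrt n\}$, where $T$ is the horizon, $\tau_{ii}=1$, and $\tau_{ij}$ for $i\ne j$ is the distance between the agents plus $n/B$. One deterministic algorithm attains this value for all pairs at once. No randomized algorithm does better for any one pair, even if the entire network serves that pair alone. In particular, the size, diameter and spectral gap of the network affect the fit only through logarithms, and in fixed dimension the fit is polylogarithmic in $T$. The same algorithm gives agent $i$ regret of order $\sum_j\sqrt{\tau_{ij}T}$, which is optimal up to logarithmic factors when $B\ge n$. Strict feasibility is not required.
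\end{abstract}

\section{Introduction}

A team of robots training a common classifier wants each member to do well on data that only other members have seen. Sensor networks and distributed controllers have similar requirements. When costs and constraints vary arbitrarily, performance is measured by regret \cite{zinkevich}, which compares the accumulated cost with that of the best fixed action, and by fit \cite{pr}, which accumulates constraint violations.

For a single agent, Sinha and Vaze \cite{sv24} obtain regret $O(\sqrt T)$ and fit $O(\sqrt T\log T)$ over a horizon $T$. In dimension $n$ they also obtain regret $\tilde O(\sqrt{nT}+T^\beta)$ with fit $\tilde O(nT^{1-\beta})$ \cite{sv25}. In the plane, a smaller power of $T$ is compatible with $O(\sqrt T)$ regret \cite{bmv}.

Paternain, Lee, Zavlanos and Ribeiro \cite{plzr} define a fit for each ordered pair of agents $(i,j)$, by evaluating the constraints of $j$ along the trajectory of $i$. For saddle point dynamics in continuous time they state bounds of order $D\sqrt T$, where $D$ is the network diameter (see Remark \ref{rem:source}). In discrete time, Yi et al.\ obtain $O(\sqrt T)$ regret with network violation $O(T^{3/4})$ \cite{yi21}, or $O(\sqrt T)$ under Slater's condition \cite{yi23}. Pan et al.\ \cite{pan} report $O(\sqrt T)$ violation when every agent observes all the constraints. Bounds on regret alone that are nearly tight in the spectral gap appear in \cite{wan}, and with compressed messages in \cite{yang}. Adaptation to clusters of nearby agents is studied in \cite{hhe} for a different notion of regret.

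These bounds on the fit deteriorate as the network grows, even when $i$ and $j$ are neighbors. We ask whether this is necessary. The question is analogous to gradient clock synchronization \cite{fanlynch}, where nearby clocks should agree better than distant ones. There are two reasons to expect a loss. A single agent may have to relay information for a large fraction of all pairs. Also, an agent that reacts quickly to nearby constraints moves to actions that distant agents have had no time to examine.

We show that the loss is at most polylogarithmic. Let $\tau_{ij}$ be the distance between two agents plus the time needed to broadcast $n$ bits. On every graph, all pairs can simultaneously have fit
\begin{equation}\label{eq:headline}
\tilde O\big(\min\{T,\ \sqrt{\tau_{ij}T},\ \tau_{ij}\sqrt n\}\big)
\end{equation}
(Theorem \ref{thm:fit}), while agent $i$ has regret $\tilde O(\sum_j\sqrt{\tau_{ij}T})$ (Theorem \ref{thm:regret}). For each pair, \eqref{eq:headline} is optimal even if there are no costs and $j$ is the only agent with constraints (Theorem \ref{thm:lower}).

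The algorithm couples every agent to a few clusters at each distance scale. An energy argument of the kind used in \cite{plzr} controls only the sum of the disagreements over the network. To control each term, we let the multiplier of each coupling grow exponentially with its own disagreement, and slow the cluster down in proportion. A polynomial bound on the weighted sum then gives a logarithmic bound on every term. To remove the powers of $T$, each cluster maintains an ellipsoid on which its members test their constraints. A penalty with a limited budget keeps the actions in these ellipsoids most of the time, so one test covers the actions of all members.

Several ingredients are borrowed. The clusters are the sparse covers of \cite{ap}. Exponentially growing multipliers are used for one agent in \cite{sv24}. Gaussian weighted centroids come from nested convex body chasing \cite{bklls}, and cuts near a centroid from \cite{bv}. We also use dual averaging \cite{nesterov} and the interleaving of learners under delay \cite{wo}. The lower bound adapts the hypercube example of \cite{fl}, and it uses a random subspace in the spirit of the memory lower bounds of \cite{mssv}.

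Section \ref{sec:problem} formulates the problem and Section \ref{sec:alg} presents the algorithm. Section \ref{sec:analysis} bounds disagreement, fit and regret, and Section \ref{sec:lower} proves the lower bound. We close with a classification example (Section \ref{sec:example}) and concluding remarks.

\section{Constrained Online Learning in Networks of Limited Rate}\label{sec:problem}

There are $N\ge2$ agents at the nodes of an undirected graph, and $d_{ij}$ denotes hop distance. Time runs in rounds $t=1,\dots,T$, with $T\ge2$. In round $t$, agent $i$ first selects an action $x_i(t)\in\X\subset\R^n$. It then learns its own cost $f_{0i}(t,\cdot)$ and its own constraints $f_{ik}(t,\cdot)\le0$, $k=1,\dots,m_i$. Finally it broadcasts a string of $B\ge1$ bits, which all its neighbors have at the start of round $t+1$. The violation of the constraints of agent $i$ is
\[
h_i(t,x)=\max\{0,f_{i1}(t,x),\dots,f_{im_i}(t,x)\}.
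\]
The agents know the graph, $\X$ and $T$. Local computation is unrestricted, but see Section \ref{sec:light}. We write $\mathbb B$ for the Euclidean unit ball and make the following assumptions.

\begin{assumption}\label{as:graph}
The graph is connected.
\end{assumption}

\begin{assumption}\label{as:convex}
The set $\X\subseteq\mathbb B$ is compact and convex. All costs and constraints are convex and $1$-Lipschitz on $\R^n$.
\end{assumption}

\begin{assumption}\label{as:feasible}
The set $\X^\dagger=\{u\in\X: h_i(t,u)=0\text{ for all }i,t\}$ is nonempty.
\end{assumption}

The unit constants are a normalization. A convex Lipschitz function on $\X$ extends to $\R^n$ with the same constant, so the choice of domain entails no loss.

\subsection{Network Regret and Pairwise Fit}

The fit of agent $i$ at agent $j$ and the regret of agent $i$ are
\[
\mathcal F^i_{Tj}=\sum_{t=1}^T h_j(t,x_i(t)),\qquad
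\mathcal R^i_T=\max_{u\in\X^\dagger}\sum_{t=1}^T\sum_{j=1}^N\big[f_{0j}(t,x_i(t))-f_{0j}(t,u)\big].
\]
Slack in one round cannot offset violation in another. This corresponds to the saturated fit of \cite{plzr} with saturation level zero. Our results are stated in terms of the following quantities.

\begin{definition}[\bf Communication time]
Let $\tau_{ii}=1$ and $\tau_{ij}=d_{ij}+n/B$ for $i\ne j$. Let
\[
\Phi(\tau)=\min\{T,\ \sqrt{\tau T},\ \tau\sqrt n\}.
\]
\end{definition}

Throughout, $L=\lceil\log_2(NnT)\rceil$ and $\|v\|_Q^2=v^\top Qv$. The symbols $O$ and $\Omega$ hide absolute constants, and $\tilde O$ also hides powers of $L$.

\begin{remark}\label{rem:source}
In \cite{plzr}, neighbors exchange real vectors instantaneously. We use rounds and bits so that distance and bandwidth have a cost. We rely on none of the bounds in that paper. In its version of March 2019, the proof of Proposition 1 uses $(\int_0^T\varphi)^2\le\int_0^T\varphi^2$, where a factor $T$ is missing on the right, and its Theorems 1 and 2 depend on that step.
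\end{remark}

\section{Distributed Online Algorithm}\label{sec:alg}

Fix $\alpha=n\log(2T)$, $\kappa=500$ and $\Gamma=16\kappa$. A \emph{word} is a fixed point number of $O(L)$ bits. We first organize the agents in overlapping clusters.

\begin{lemma}\label{lem:clusters}
There is a family of clusters $C\subseteq\{1,\dots,N\}$, with integers $\Delta_C\ge1$, such that:
\begin{enumerate}
\item Every singleton is a cluster, with $\Delta_{\{i\}}=1$.
\item Every agent belongs to $O(L^2)$ clusters.
\item Any agents $i,j$ belong to a common cluster with $\Delta_C=O(L^4\tau_{ij})$.
\item All clusters can do the following concurrently. Within any $\Delta_C$ consecutive rounds, the members of $C$ learn the minimum of words held one per member, and then the sum of vectors of $2n+1$ words held one per member.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{ap:clusters}.
\end{proof}

Cluster $C$ divides time into \emph{periods} of $\Delta_C$ rounds, the last of which may be shorter. It runs two \emph{learners}, one in use during odd periods and the other during even periods. A learner does not change while in use. In the following period, the cluster exchanges the data needed to update it.

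The state of a learner consists of a convex body $K$, a vector $Z$, a multiplier $\lambda$, and one multiplier $\mu_i$ for each $i\in C$. Initially $K=2\mathbb B$, $Z=0$ and all multipliers equal $1$. The \emph{mass} of the learner is
\begin{equation}\label{eq:mass}
M=\kappa\Big(\lambda+\sum_{i\in C}\lceil\mu_i\rceil\Big).
\end{equation}
All members store $K$, $Z$, $\lambda$ and $M$, while only agent $i$ stores $\mu_i$. The state defines a probability density
\begin{equation}\label{eq:density}
\pi(v)\ \propto\ \exp\Big(\alpha\ip{Z/M}{v}-\frac\alpha2\|v\|^2\Big),\qquad v\in K.
\end{equation}
Its mean $y$ is the \emph{center} of the learner. With $\Sigma$ its covariance and $Q=\Sigma+T^{-2}I$, the \emph{ellipsoid} of the learner is
\[
\mathcal E=\{x:\|x-y\|_{Q^{-1}}\le1/6\}.
\]
A subscript $C$ refers to the learner of $C$ that is in use in the round under discussion. We write $y_i(t)$ for the center of the singleton $\{i\}$ in round $t$.

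\subsection{Actions}

Agent $i$ selects the action that best agrees with its clusters,
\begin{equation}\label{eq:action}
x_i(t)=\arg\min_{x\in\X}\ \sum_{C\ni i}\mu_{iC}\left(\frac{\|x-y_C\|^2}{2\Delta_C}+\frac{\chi_{iC}(t)}{\alpha}\Big[\|x-y_C\|_{Q_C^{-1}}-\frac16\Big]^+\right),
\end{equation}
where the switches $\chi_{iC}(t)\in\{0,1\}$ are defined below. Put $\delta_{iC}(t)=x_i(t)-y_C$. By optimality, the agent can choose subgradients $b_{iC}(t)$ of the second terms in the parentheses, at $x_i(t)$, such that the vectors $\phi_{iC}(t)=\delta_{iC}(t)/\Delta_C+b_{iC}(t)$ satisfy
\begin{equation}\label{eq:balance}
\sum_{C\ni i}\mu_{iC}\ip{\phi_{iC}(t)}{x_i(t)-u}\le0\qquad\text{for all }u\in\X.
\end{equation}
Dropping indices, $b=0$ if $\chi=0$ or if $x_i(t)$ is interior to $\mathcal E$. Otherwise $b=sQ^{-1}\delta/(\alpha\|\delta\|_{Q^{-1}})$ with $s\in[0,1]$, and $s=1$ if $x_i(t)\notin\mathcal E$. Hence
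\begin{equation}\label{eq:b}
\|b\|_Q\le1/\alpha,\qquad \ip{b}{\delta}\ge\|b\|_Q/6.
\end{equation}

We set $\chi_{iC}(t)=1$ if the sum of $\|b_{iC}\|_{Q_C}$ over the earlier rounds of the current period of $C$ is less than $1/\alpha$, and $\chi_{iC}(t)=0$ otherwise. For every period $P$ of $C$ this gives
\begin{equation}\label{eq:budget}
\sum_{t\in P}\|b_{iC}(t)\|_{Q_C}\le\frac2\alpha,
\qquad\text{and this sum is at least }\frac1\alpha\text{ if }x_i(t)\notin\mathcal E_C\text{ for some }t\in P.
\end{equation}

\subsection{Updates}

At the end of a period $P$ of a cluster $C$, define
\begin{equation}\label{eq:eF}
e_i=\sum_{t\in P}\left(\frac{\|\delta_{iC}(t)\|^2}{\Delta_C}+\frac{\|b_{iC}(t)\|_Q}{6}\right),\qquad
F=\sum_{i\in C}\mu_i\sum_{t\in P}\phi_{iC}(t).
\end{equation}
A singleton also responds to its own cost and constraints. If $C=\{i\}$ and $P=\{t\}$, let $h=h_i(t,y)$, and let $g_0$ and $g$ be subgradients at $y$ of $f_{0i}(t,\cdot)$ and $h_i(t,\cdot)$. In this case we modify \eqref{eq:eF} by
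\begin{equation}\label{eq:own}
e_i\leftarrow e_i+h^2,\qquad F\leftarrow F-g_0/\sqrt T-\mu_ihg.
\end{equation}
Each member rounds its contribution to $F$ with error at most $1/(NT)$. The cluster thus obtains a vector $\hat F$ with $\|\hat F-F\|\le1/T$.

Member $j$ \emph{objects} if $h_j(t,p)>5/T$ for some $t\in P$ and some $p\in\mathcal E\cap\X$. If nobody objects, set $c=0$ and $K^+=K$. Otherwise set $c=1$. The objector of least index then supplies a vector $\hat a$ within distance $1/T$ of a subgradient of $h_j(t,\cdot)$ at $p$, and the body is cut to
\begin{equation}\label{eq:cut}
K^+=\{v\in K:\ip{\hat a}{v-y}\le\|\hat a\|_\Sigma/6\}.
\end{equation}
The remaining updates are
\begin{equation}\label{eq:update}
Z^+=Z+\hat F,\qquad \mu_i^+=\mu_i\Big(1+\frac{e_i}{\Gamma}\Big),\qquad \lambda^+=\lambda\Big(1+\frac{c}{\alpha\Gamma}\Big),
\end{equation}
and $M^+$ is given by \eqref{eq:mass}.

One minimum identifies the objector. One sum then delivers $\hat F$, $\hat a$ and $\sum_i\lceil\mu_i^+\rceil$. By Lemma \ref{lem:clusters}, the update is complete before the learner is next used, provided that these numbers fit in words. We analyze the algorithm with no limit on their integer parts and verify the proviso after Lemma \ref{lem:key}.

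\section{Pairwise Feasible and Optimal Trajectories}\label{sec:analysis}

Assumptions \ref{as:graph}--\ref{as:feasible} are in force throughout this section. All statements hold for every sequence of costs and constraints, including sequences chosen in response to the actions.

Fix $u\in\X^\dagger$ and let $U=u+T^{-1}\mathbb B$. We define the energy of a learner as the scaled relative entropy
\[
V=\frac M\alpha\,\mathrm{KL}\big(\mathrm{Unif}(U)\,\big\|\,\pi\big)\ \ge\ 0.
\]
The next lemma describes the effect of one update.

\begin{lemma}\label{lem:energy}
Every learner satisfies $U\subseteq K$ at all times, and initially $V\le2M$. If an update has $\hat F=F'+F''$ with $6\alpha\|F''\|_Q\le M$, then
\begin{equation}\label{eq:energy}
V^+-V\le\ip{\hat F}{y-u}+\frac{2\|F'\|^2+18\alpha\|F''\|_Q^2}{M}-\frac{Mc}{15\alpha}+2(M^+-M).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{ap:energy}.
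\end{proof}

Adding \eqref{eq:energy} over the whole network gives one inequality. Because the multipliers grow exponentially, it yields a separate bound for each agent in each cluster.

\begin{lemma}\label{lem:key}
All multipliers remain $O(NL^2\sqrt T)$, and for every $u\in\X^\dagger$,
\begin{equation}\label{eq:localregret}
R(u):=\sum_{t=1}^T\sum_{j=1}^N\big[f_{0j}(t,y_j(t))-f_{0j}(t,u)\big]\le O(NL^2\sqrt T).
\end{equation}
Moreover, for every cluster $C$ and every $i\in C$, the sums over the periods of $C$ satisfy
\begin{equation}\label{eq:local}
\sum_P e_i=O(L),\qquad \sum_P c=O(\alpha L).
\end{equation}
\end{lemma}

\begin{proof}
We include the updates of all periods, even those that would be completed after round $T$. Let $S=O(NL^2)$ be the total number of multipliers. There are at most $ST$ updates. For one update write
\[
A=\sum_{i\in C}\mu_ie_i,\qquad w=\sum_{i\in C}\mu_i\le M/\kappa,
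\]
and let $\mathcal D$ be the sum of $A+\lambda c/\alpha$ over all updates. By \eqref{eq:update}, the final multipliers add up to $S+\mathcal D/\Gamma$. Since $\lceil\mu_i\rceil\le2\mu_i$, the final masses add up to at most $2\kappa(S+\mathcal D/\Gamma)$.

We begin with the linear terms in \eqref{eq:energy}. Write $y_C-u=(x_i(t)-u)-\delta_{iC}(t)$. By \eqref{eq:balance} and \eqref{eq:b}, for each $i$ and $t$,
\[
\sum_{C\ni i}\mu_{iC}\ip{\phi_{iC}(t)}{y_C-u}\le-\sum_{C\ni i}\mu_{iC}\left(\frac{\|\delta_{iC}(t)\|^2}{\Delta_C}+\frac{\|b_{iC}(t)\|_{Q_C}}6\right).
\]
For the terms added in \eqref{eq:own}, convexity and $h_i(t,u)=0$ give $\ip{g}{y-u}\ge h$ and $\ip{g_0}{y-u}\ge f_{0i}(t,y)-f_{0i}(t,u)$. Each learner is updated from the state that it had during the period. We may therefore regroup these inequalities by updates, which gives
\begin{equation}\label{eq:first}
\sum_{\text{updates}}\ip{F}{y-u}\le-\sum_{\text{updates}}A-\frac{R(u)}{\sqrt T}.
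\end{equation}
Since $\|y-u\|\le3$, replacing $F$ by $\hat F$ adds at most $3/T$ per update.

For the quadratic terms take $F''=\sum_i\mu_i\sum_{t\in P}b_{iC}(t)$. By \eqref{eq:budget} and \eqref{eq:eF},
\[
\|F''\|_Q\le\min\{2w/\alpha,\ 6A\}.
\]
Thus $6\alpha\|F''\|_Q\le12w\le M$, as Lemma \ref{lem:energy} requires, and $\alpha\|F''\|_Q^2\le12wA$. The remainder $F'=\hat F-F''$ is a sum of at most four vectors:
\[
\sum_i\mu_i\sum_{t\in P}\frac{\delta_{iC}(t)}{\Delta_C},\qquad -\mu_ihg,\qquad -\frac{g_0}{\sqrt T},\qquad \hat F-F.
\]
By Cauchy--Schwarz and $|P|\le\Delta_C$, the squared norms of the first two add up to at most $wA$. Hence $\|F'\|^2\le4(wA+2/T)$, and
\begin{equation}\label{eq:second}
\frac{2\|F'\|^2+18\alpha\|F''\|_Q^2}{M}\le\frac{224A}{\kappa}+\frac{16}{TM}\le\frac A2+\frac1T.
\end{equation}

We also have $Mc/(15\alpha)\ge\lambda c/\alpha$. Now sum \eqref{eq:energy} over all updates, using \eqref{eq:first} and \eqref{eq:second}. The final energies are nonnegative. The initial energies and the terms $2(M^+-M)$ add up to at most twice the final masses. We obtain
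\[
0\le-\frac{\mathcal D}2-\frac{R(u)}{\sqrt T}+4S+4\kappa\Big(S+\frac{\mathcal D}{\Gamma}\Big).
\]
Since $\Gamma=16\kappa$, this implies
\[
\frac{\mathcal D}4+\frac{R(u)}{\sqrt T}\le5\kappa S.
\]
As $\mathcal D\ge0$, we get \eqref{eq:localregret}. As $R(u)\ge-3NT$, we get $\mathcal D=O(S\sqrt T)$, which bounds all the multipliers.

Finally, $e_i\le19$ and $c/\alpha\le1$ in every update. Apply $\log(1+s)\ge s/2$, valid on $[0,1]$, to \eqref{eq:update}. For each learner this gives
\[
\sum e_i\le2\Gamma\log\mu_i^{\rm final}=O(L),\qquad \sum c\le2\alpha\Gamma\log\lambda^{\rm final}=O(\alpha L).
\]
Adding the two learners of $C$ proves \eqref{eq:local}.
\end{proof}

We can now check the word length. Since $Q\succeq T^{-2}I$, \eqref{eq:budget} gives $\|\sum_{t\in P}\phi_{iC}(t)\|\le3+2T$. Together with the bound on the multipliers, this shows that every transmitted number has magnitude $2^{O(L)}$. The constants do not depend on the periods $\Delta_C$. A precision of $1/(NnT)$ per coordinate suffices for the rounding, so $O(L)$ bits are enough.

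The first consequence of Lemma \ref{lem:key} is that two agents disagree by an amount governed by their own communication time.

\begin{proposition}[\bf Local Disagreement]\label{prop:dis}
For all agents $i$ and $j$,
\[
\sum_{t=1}^T\|x_i(t)-x_j(t)\|^2=O(L^5\tau_{ij}),\qquad \sum_{t=1}^T\|x_i(t)-y_j(t)\|^2=O(L^5\tau_{ij}).
\]
\end{proposition}
\begin{proof}
Let $C$ contain $i$ and $j$ and have $\Delta_C=O(L^4\tau_{ij})$. By \eqref{eq:eF} and \eqref{eq:local}, both $\sum_t\|\delta_{iC}(t)\|^2$ and $\sum_t\|\delta_{jC}(t)\|^2$ are $O(L\Delta_C)$. The first bound follows from $x_i-x_j=\delta_{iC}-\delta_{jC}$. The same estimate for the cluster $\{j\}$ gives $\sum_t\|x_j(t)-y_j(t)\|^2=O(L)$, and the second bound follows.
\end{proof}

To bound the fit, we control separately the size of the violations and the number of rounds in which they occur.

\begin{theorem}[\bf Feasibility]\label{thm:fit}
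Let Assumptions \ref{as:graph}--\ref{as:feasible} hold and let $B\ge1$. The actions \eqref{eq:action} satisfy, for all agents $i$ and $j$ simultaneously,
\begin{align}
\sum_{t=1}^Th_j(t,x_i(t))^2&=O(L^5\tau_{ij}),\label{eq:l2}\\
\#\{t:h_j(t,x_i(t))>5/T\}&=O(L^6n\tau_{ij}).\label{eq:l0}
\end{align}
Consequently,
\[
\mathcal F^i_{Tj}=O\big(L^6\,\Phi(\tau_{ij})\big).
\]
\end{theorem}
\begin{proof}
By \eqref{eq:own} and \eqref{eq:local} for the cluster $\{j\}$, we have $\sum_th_j(t,y_j(t))^2=O(L)$. Lipschitz continuity gives
\[
h_j(t,x_i(t))\le h_j(t,y_j(t))+\|x_i(t)-y_j(t)\|,
\]
so \eqref{eq:l2} follows from Proposition \ref{prop:dis}.

For \eqref{eq:l0}, let $C$ contain $i$ and $j$ and have $\Delta_C=O(L^4\tau_{ij})$. Suppose that $h_j(t,x_i(t))>5/T$, and consider the period of $C$ that contains $t$. If $x_i(t)\in\mathcal E_C$, then $j$ objects and $c=1$. If $x_i(t)\notin\mathcal E_C$, then $e_i\ge1/(6\alpha)$ by \eqref{eq:budget}. By \eqref{eq:local}, each case occurs in $O(\alpha L)=O(nL^2)$ periods. Multiplying by $\Delta_C$ gives \eqref{eq:l0}.

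It remains to bound the fit by each of the three terms of $\Phi$. Since $h_j\le2$ on $\X$, the fit is at most $2T$. Cauchy--Schwarz over all rounds and \eqref{eq:l2} give $O(L^{5/2}\sqrt{\tau_{ij}T})$. Cauchy--Schwarz over the rounds counted in \eqref{eq:l0} gives $5+O(L^{11/2}\tau_{ij}\sqrt n)$.
\end{proof}

The same trajectories have small regret, although no cost gradient is ever transmitted.

\begin{theorem}[\bf Optimality]\label{thm:regret}
Under the hypotheses of Theorem \ref{thm:fit}, every agent $i$ has
\[
\mathcal R^i_T\le O(L^{5/2})\sum_{j=1}^N\min\{T,\sqrt{\tau_{ij}T}\}.
\]
\end{theorem}
\begin{proof}
By Lipschitz continuity,
\[
\mathcal R^i_T\le\max_{u\in\X^\dagger}R(u)+\sum_{j=1}^N\sum_{t=1}^T\|x_i(t)-y_j(t)\|.
\]
The first term is bounded in \eqref{eq:localregret}. For each $j$, the inner sum is at most $3T$. It is also $O(L^{5/2}\sqrt{\tau_{ij}T})$, by Proposition \ref{prop:dis} and Cauchy--Schwarz.
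\end{proof}

\subsection{A First Order Variant}\label{sec:light}

The algorithm computes moments of \eqref{eq:density} and searches ellipsoids for violations, and we make no claim about the cost of these steps. They are needed only for \eqref{eq:l0}. Consider the variant in which all switches are zero, nobody objects, and the center of a learner is the Euclidean projection $y=\Pi_\X(Z/M)$. Then \eqref{eq:action} is the average of the centers $y_C$ with weights proportional to $\mu_{iC}/\Delta_C$. In each round, an agent uses two subgradients, $O(L^2)$ projections and $\tilde O(n)$ further arithmetic operations.

\begin{corollary}\label{cor:light}
The first order variant satisfies Proposition \ref{prop:dis}, the bound \eqref{eq:l2} and Theorem \ref{thm:regret}. In particular, $\mathcal F^i_{Tj}=\tilde O(\sqrt{\tau_{ij}T})$ for all $i$ and $j$.
\end{corollary}
\begin{proof}
Use the energy $V=M\Psi(Z/M)$, where
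\[
\Psi(z)=\max_{v\in\X}\Big\{\ip{z}{v-u}-\tfrac12\|v\|^2\Big\}+\tfrac12\|u\|^2.
\]
This function is nonnegative and convex, and $\Psi(0)\le1/2$. Its gradient $\Pi_\X(z)-u$ is $1$-Lipschitz. Convexity gives $V^+\le M\Psi(Z^+/M)+(M^+-M)/2$. Smoothness gives $M\Psi(Z^+/M)\le V+\ip{\hat F}{y-u}+\|\hat F\|^2/(2M)$. So \eqref{eq:energy} holds with $F''=0$ and $c=0$, and the subsequent proofs apply unchanged.
\end{proof}

\section{Limits on the Fit}\label{sec:lower}

We now show that Theorem \ref{thm:fit} cannot be improved for any pair, apart from logarithmic factors.

\begin{theorem}[\bf Lower Bound]\label{thm:lower}
Let $\X=\mathbb B$. Fix any connected graph, any agents $i$ and $j$, and any algorithm, possibly with shared randomness. There is a sequence of functions, fixed in advance and satisfying Assumptions \ref{as:convex} and \ref{as:feasible}, in which all costs are zero, only agent $j$ has a nonzero constraint, and
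\[
\E\,\mathcal F^i_{Tj}=\Omega(\Phi(\tau_{ij})).
\]
\end{theorem}

\begin{proof}
It suffices to give a distribution on such sequences under which every deterministic algorithm has large expected fit. Let $d=\max\{1,d_{ij}\}$. The function $\Phi$ is nondecreasing and subadditive. It is therefore enough to prove $\Omega(\Phi(d))$ in all cases, and $\Omega(\Phi(n/B))$ when $i\ne j$ and $n\ge32B$. Both constructions consist of $k$ stages of $m$ rounds, followed by zero functions.

\emph{Distance.} Take $m=\min\{d,T\}$ and $k=\min\{n,\lfloor T/m\rfloor\}$, and draw $\xi$ uniformly from $\{\pm k^{-1/2}\}^k$. In stage $l$ the constraint of $j$ is $|[x]_l-\xi_l|\le0$, where $[x]_l$ is the $l$th coordinate. The point $(\xi,0)$ is feasible. During stage $l$, the action of $i$ is independent of $\xi_l$. The expected fit is thus at least $m\sqrt k=\Omega(\Phi(d))$.

\emph{Rate.} Take
\[
m=\min\Big\{\Big\lfloor\frac n{32B}\Big\rfloor,\Big\lfloor\frac T2\Big\rfloor\Big\}\ge1,\qquad
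k=\min\Big\{\Big\lfloor\frac n2\Big\rfloor,\Big\lfloor\frac Tm\Big\rfloor\Big\}\ge2,
\]
so that $m\sqrt k=\Omega(\Phi(n/B))$. Let $s=\lceil n/2\rceil$ and $\theta=1/(4\sqrt k)$. Denote the first $k$ coordinates of an action by $p$ and the next $s$ by $q$.

Draw $\xi$ uniformly from $\{\pm\theta\}^k$. Independently draw an $s\times k$ matrix $H$ with independent $\mathcal N(0,1/s)$ entries. Since $k\le s$, we have $\Pr(\|H\|>3)\le e^{-s/2}\le e^{-8}$ \cite[Theorem II.13]{ds}. If $\|H\|>3$, use zero constraints. Otherwise the constraint of $j$ in stage $l$ is $\rho_l(x)/5\le0$, where
\[
\rho_l(x)=\|p_{1:l}-\xi_{1:l}\|+\|q-Hp\|.
\]
These constraints are convex and $1$-Lipschitz. They all vanish at $(\xi,H\xi,0)$, which lies in $\mathbb B$.

Let $(p^l,q^l)$ come from the first action of $i$ that minimizes $\rho_l$ among the rounds of stage $l$. Call the stage \emph{accurate} if this minimum is at most $\theta/100$. Let $\tilde p^{\,l}$ be $p^l$ with its first $l$ coordinates replaced by those of $\xi$. If $\|H\|\le3$, an accurate stage has $\|q^l-H\tilde p^{\,l}\|\le0.03\,\theta$. Two consecutive accurate stages then satisfy
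\begin{equation}\label{eq:test}
\big\|q^{l+1}-q^l-H(\tilde p^{\,l+1}-\tilde p^{\,l})\big\|\le0.06\,\theta.
\end{equation}
Call an index $l<k$ \emph{informative} if \eqref{eq:test} holds and $|\xi_{l+1}-p^l_{l+1}|\ge\theta$.

We claim that $k/8$ or more indices are informative with probability less than $0.03$. Condition on $\xi$. Consider first a \emph{fixed} list of points $(p^l,q^l)$ and a fixed set $G$ of indices that satisfy $|\xi_{l+1}-p^l_{l+1}|\ge\theta$. For $l\in G$, the vector $\tilde p^{\,l+1}-\tilde p^{\,l}$ vanishes in its first $l$ coordinates, and its next coordinate has magnitude at least $\theta$. Given the later columns of $H$, \eqref{eq:test} therefore confines column $l+1$ to a ball of radius $0.06$. A column has density at most $(s/2\pi)^{s/2}$, and the unit ball of $\R^s$ has volume at most $(2\pi e/s)^{s/2}$. This event thus has conditional probability at most $(0.06\sqrt e)^s\le e^{-n}$. Revealing the columns from last to first, \eqref{eq:test} holds for all $l\in G$ with probability at most $e^{-n|G|}$.

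The actions of $i$ are determined by the $Bkm$ bits broadcast by $j$, because the inputs of all other agents are fixed. Counting also the choice of one round per stage, there are at most $2^{Bkm}m^k2^k\le2^{3nk/32}$ possibilities for the list and the set $G$. By the union bound, the probability in the claim is at most
\[
2^{3nk/32}e^{-nk/8}\le e^{-0.06nk}<0.03,
\]
where we used $nk\ge64$.

Next, $p^l$ depends only on $H$ and $\xi_1,\dots,\xi_l$. Regard zero as positive. The events that $\xi_{l+1}$ and $p^l_{l+1}$ have opposite signs are then independent, each of probability $1/2$. With probability at least $1/2$, at least $(k-1)/2\ge k/4$ of them occur.

Hence, with probability at least $0.4$, three things hold together: $\|H\|\le3$, at least $k/4$ indices have opposite signs, and fewer than $k/8$ indices are informative. In that case \eqref{eq:test} fails for more than $k/8$ indices, so more than $k/16$ stages are inaccurate. Each of these contributes at least $m\theta/500$ to the fit. The expected fit is $\Omega(km\theta)=\Omega(m\sqrt k)$.
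\end{proof}

\begin{remark}\label{rem:regret}
The usual delay argument, used for networks in \cite{wan}, shows that Theorem \ref{thm:regret} is also tight up to logarithmic factors when $B\ge n$ and $\X=\mathbb B$. Fix $i$ and an integer $r\le T$. Give the cost $\xi[x]_1$ to each of the $N_r$ agents $j$ with $\max\{1,d_{ij}\}\ge r$, where the random sign $\xi$ is redrawn every $r$ rounds. Agent $i$ never knows the current sign, so Khintchine's inequality gives expected regret $\Omega(N_r\sqrt{rT})$. Choosing the best power of two for $r$ gives $\Omega(L^{-1}\sum_j\min\{T,\sqrt{\tau_{ij}T}\})$. For $B<n$ we claim optimality only for the fit.
\end{remark}

\section{Classification Example}\label{sec:example}

We apply the results to a separable version of the terrain classification task of \cite{plzr}. In round $t$, robot $j$ observes a feature vector $z_j(t)\in\mathbb B$ and a label $\ell_j(t)\in\{\pm1\}$. Suppose that some $u\in\mathbb B$ satisfies $\ell_j(t)\ip{u}{z_j(t)}\ge\gamma$ for all $j$ and $t$, with a known margin $\gamma>5/T$. Take $\X=\mathbb B$ and give robot $j$ the constraint
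\[
\gamma-\ell_j(t)\ip{x}{z_j(t)}\le0.
\]
The costs may be used to promote sparsity, for instance by taking $\|x\|_1/\sqrt n$.

A classification error violates the constraint by at least $\gamma$. By \eqref{eq:l2} and \eqref{eq:l0}, the classifiers of robot $i$ make
\[
\tilde O\big(\tau_{ij}\min\{\gamma^{-2},n\}\big)
\]
errors on the data of robot $j$. This is the classical mistake bound for a single learner multiplied by the communication time of the pair. When $B\ge n$, a robot that has seen only grass does as well on its neighbor's pavement images as the classical bound guarantees, up to logarithmic factors in $N$, $n$ and $T$.

\section{Conclusion}

We determined, up to logarithmic factors, how well one agent can satisfy the time varying constraints of another, for every graph, dimension, broadcast rate and horizon. The answer depends on the network only through the distance between the two agents. All pairs can attain it at once, and when $B\ge n$ every agent also attains its optimal regret. The logarithmic factors have not been optimized. It remains open whether the bound $\tilde O(\tau_{ij}\sqrt n)$ can be attained in polynomial time for general convex constraints, and whether the results extend to graphs that change over time.

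\appendices

\section{Proof of Lemma \ref{lem:clusters}}\label{ap:clusters}

We use the sparse cover theorem of Awerbuch and Peleg \cite{ap}. For integers $r,k\ge1$, every connected graph on $N$ nodes has a family of node sets with three properties. Each ball of radius $r$ lies in one of the sets. Each set induces a connected subgraph of radius at most $(2k-1)r$. Each node lies in at most $2kN^{1/k}$ sets.

Apply this with $k=L$ and $r=1,2,4,\dots,2^{\lceil\log_2N\rceil}$, and add the singletons. Sets that arise at different scales are treated as different clusters. Every agent then lies in at most $J=O(L^2)$ clusters. Any two distinct agents share a cluster of scale $r\le2d_{ij}$.

Each agent reserves one round out of every $J$ for each of its clusters. A packet of $B$ words can then be broadcast for every cluster of the agent within $O(L^3)$ rounds. A cluster of scale $r$ has a spanning tree of depth $O(Lr)$. To compute a sum or a minimum, each member combines a packet of its own with the corresponding packets of its children and passes the result to its parent. The root sends the result back down, with one broadcast reaching all children of a member. There are $O(1+n/B)$ packets. With pipelining, the two operations take $O(Lr+n/B)$ steps of $O(L^3)$ rounds each. We may therefore take $\Delta_C=O(L^4(r+n/B))$, which completes the proof. \qed

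\section{Proof of Lemma \ref{lem:energy}}\label{ap:energy}

We use two standard facts. First, a density proportional to $e^{-\alpha\|v\|^2/2}$ times a log-concave function has covariance at most $I/\alpha$ \cite{bl}. Applying this to all exponential tilts of $\pi$ and integrating twice gives
\begin{equation}\label{eq:subg}
\log\E_\pi e^{\ip{z}{v-y}}\le\frac{\|z\|^2}{2\alpha}\qquad\text{for all }z\in\R^n.
\end{equation}
Second, one-dimensional marginals of $\pi$ are log-concave. A log-concave random variable $X$ of mean zero and variance one has density at most $1$, and satisfies $\Pr(X\ge0)\ge1/e$ and $\Pr(|X|>s)\le e^{1-s}$ \cite[Section 5]{lv}. It follows that
\begin{equation}\label{eq:shallow}
\Pr(X>1/6)\ge1/e-1/6\ge1/5.
\end{equation}
It also follows that $\E|X|^k\le e\,k!$, so that $\E e^{sX}\le1+2es^2$ for $|s|\le1/2$. Since $\Sigma\preceq Q$, we obtain
\begin{equation}\label{eq:sube}
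\log\E_\pi e^{\ip{z}{v-y}}\le6\|z\|_Q^2\qquad\text{whenever }\|z\|_Q\le1/2.
\end{equation}

We now show that cuts preserve $U$, which is initially contained in $K=2\mathbb B$. Let $j$ object at round $t$ and point $p$, and let $a$ be the subgradient approximated by $\hat a$. For $v\in U$ we have $h_j(t,v)\le1/T$, so convexity gives $\ip{a}{v-p}<-4/T$. Since $\|v-p\|\le3$, this yields $\ip{\hat a}{v-p}<-1/T$, and in particular $\hat a\ne0$. Since $p\in\mathcal E$ and $\|\hat a\|\le2$,
\[
\ip{\hat a}{p-y}\le\|\hat a\|_Q/6\le\|\hat a\|_\Sigma/6+1/T.
\]
Adding the last two inequalities shows that $v\in K^+$. In addition, \eqref{eq:cut} and \eqref{eq:shallow} give $\pi(K^+)\le(4/5)^c$.

Next write $V=M\Psi(K,Z/M)$, where
\[
\Psi(K,z)=\frac1\alpha\log\left(\frac1{\mathrm{vol}(U)}\int_Ke^{\alpha\ip zv-\alpha\|v\|^2/2}\,dv\right)-\ip zu+\frac12\E_{v\sim\mathrm{Unif}(U)}\|v\|^2.
\]
This function is convex in $z$. Because $\mathrm{vol}(2\mathbb B)/\mathrm{vol}(U)=e^\alpha$ and the last term is at most $1$, we have $\Psi(K,0)\le2$. This proves the bound on the initial energy. Since $M^+\ge M$, the point $Z^+/M^+$ is a convex combination of $Z^+/M$ and $0$. Hence
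\begin{equation}\label{eq:temper}
V^+\le M\Psi(K^+,Z^+/M)+2(M^+-M).
\end{equation}
From the definition of $\Psi$,
\[
M\Psi(K^+,Z^+/M)-V=\ip{\hat F}{y-u}+\frac M\alpha\log\E_\pi\Big[\mathbf 1_{K^+}(v)\,e^{\alpha\ip{F'}{v-y}/M}\,e^{\alpha\ip{F''}{v-y}/M}\Big].
\]
Apply H\"older's inequality with three equal exponents. Use \eqref{eq:subg} with $z=3\alpha F'/M$, and \eqref{eq:sube} with $z=3\alpha F''/M$, which the hypothesis permits. The last term is then at most
\[
\frac{Mc}{3\alpha}\log\frac45+\frac{3\|F'\|^2}{2M}+\frac{18\alpha\|F''\|_Q^2}{M}.
\]
Since $\log(4/5)\le-1/5$, combining this with \eqref{eq:temper} proves \eqref{eq:energy}. \qed

\end{document}
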